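# A limit on metastable retrieval for every extensive cost function built on the couplings of a Minimal Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal dense associative memory of Alemanno, Centonze and Fachechi stores $K=\alpha N$ random Boolean patterns, each presented as a rank-one matrix buried in Gaussian noise of size $\sqrt K$. A replica symmetric computation predicts retrieval up to $\alpha\approx0.65$. We ask how far the load can be pushed if the Hebbian couplings are kept and the cost function is replaced by *any* extensive function of them. Retrieval means that an extensive free-energy barrier in the Mattis magnetisation surrounds the pattern, so metastable states count.

We define two explicit loads, $\alpha_{\rm sp}$ and $\alpha_{\rm col}$. Above both, we prove that no such cost function retrieves, at any temperature. Below $\alpha_{\rm col}$, we construct one that retrieves a positive fraction of the patterns for infinitely many $N$. Both loads are proved to be below $0.63$, so $0.65$ is out of reach. An uncertified numerical evaluation puts both between $0.554$ and $0.555$.

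## 1 Introduction

Dense associative memories are among the few modern neural architectures that statistical mechanics can describe in detail [2]. With four-body interactions, $N$ neurons hold of order $N^3$ patterns [3]. Part of this capacity can be traded for robustness: at a linear load, the network tolerates noise of order $\sqrt N$ on patterns of order one [4,5]. For the *minimal dense associative memory* (MDAM), the critical load in this regime was estimated at $0.65$ [1].

Existing analyses of retrieval states treat a prescribed cost function. This holds for Newman's energy barriers [6], for the computations in [1,4,5], and for the recent work on the Hopfield free energy [7]. Bayesian inference covers all decoders at once [8], with exact results for tensors of fixed rank [9,10,11] and matrices of slowly growing rank [12]. However, it does not exclude *metastable* retrieval, since a pattern may sit in a deep valley although no decoder can tell that valley from exponentially many others.

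Here we bound metastable retrieval for all extensive cost functions of the MDAM couplings, at linear load and noise of order $\sqrt N$. We move a stored pattern in small steps, in such a way that at every step it remains an equally plausible origin of the same couplings. If the moving pattern forgets where it started, no function of the couplings can keep a barrier around it. The main work is to show that it does forget, provided that a scalar self-consistency equation has no positive solution and the patterns cannot be decoded collectively.

The conflict between barriers and slowly moving paths is familiar from the overlap gap property [13]. The link between equilibrium relaxation and replica symmetric fixed points is a classical prediction [14,15], studied rigorously for spherical spin glasses in [16]. We derive the inequalities we need from reversibility and a cavity argument, without solving dynamical equations.

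## 2 Minimal Dense Associative Memory with an arbitrary cost function

**Definition 1.** Let $\xi^1,\dots,\xi^K$ be independent and uniform in $\{\pm1\}^N$, with $K/N\to\alpha>0$. The noisy patterns and the Hebbian couplings are
$$\eta^\mu_{ij}=\xi^\mu_i\xi^\mu_j+\tau J^\mu_{ij},\qquad T_{ijkl}=\sum_{\mu=1}^K\eta^\mu_{ij}\eta^\mu_{kl},\qquad \tau^2=N/\lambda,$$
where $\lambda>0$ is fixed and the $J^\mu_{ij}$ are independent standard Gaussians.

Up to an overall constant, the model computed in [1] has $\lambda=1/\alpha$ and cost function $-\frac1{2N^3}\sum T_{ijkl}\sigma_i\sigma_j\sigma_k\sigma_l$.

We write $\hat x=x/\sqrt N$. For arrays, $A\cdot B$ and $|A|$ are the Euclidean product and norm, and $A\circ B$ is the entrywise product. The norm $\|A\|$ is the maximum of the associated multilinear form over unit vectors. "W.h.p." means with probability tending to one.

**Definition 2.** A *cost function* is a sequence $H_N(\sigma)$, $\sigma\in\{\pm1\}^N$, depending measurably on $T$ and on independent auxiliary randomness, with $\max_\sigma|H_N|\le CN$ w.h.p. for some $C$. Its constrained pressure around $\xi$ is
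$$A_\xi(I)=\frac1N\ln\sum_{\sigma:\ \hat\sigma\cdot\hat\xi\in I}e^{-H_N(\sigma)}.$$
It *retrieves* if, for some $0<a<b\le1$ and $\varepsilon>0$,
$$\limsup_{N\to\infty}\ \mathbb P\Big(A_{\xi^1}([b,1])\ge A_{\xi^1}((a,b))+\varepsilon\Big)>0.\tag{1}$$

**Remark 1.** A strict local minimum of the limiting free energy at positive Mattis magnetisation implies (1), whether or not it is global. The inverse temperature $\beta$ is absorbed in $H_N$. Zero temperature is covered too, because an extensive energy barrier gives (1) at large finite $\beta$.

**Definition 3.** With $G$ a standard Gaussian, put
$$F(r)=\mathbb E\tanh(r+\sqrt r\,G),\qquad \Psi(q)=\frac12\int_0^qF^{-1}(v)\,dv.$$
Let $\rho_s$ be the free convolution of $\frac12(\delta_{\sqrt s}+\delta_{-\sqrt s})$ with the standard semicircle law, and put
$$\Omega(s)=\frac s2-\frac14-\Sigma(\rho_s),\qquad \Sigma(\rho)=\iint\ln|x-y|\,\rho(dx)\rho(dy).$$
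The *spinodal* and *collective* thresholds are
$$\lambda_{\rm sp}(\alpha)=\sup\Big\{\lambda:\ F\Big(\frac{2\lambda^2q^3}{\alpha+\lambda q^2}\Big)<q\ \text{ for all }q\in(0,1]\Big\},$$
$$\lambda_{\rm col}(\alpha)=\sup\big\{\lambda:\ \alpha\,\Omega(\lambda q^2/\alpha)\le\Psi(q)\ \text{ for all }q\in[0,1]\big\}.$$

**Theorem 1.** *In the setting of Definitions 1 and 2:*

*(i) if $\lambda<\min\{\lambda_{\rm sp}(\alpha),\lambda_{\rm col}(\alpha)\}$, no cost function retrieves;*

*(ii) if $\lambda>\lambda_{\rm col}(\alpha)$, some cost function retrieves.*

The proof has two stages. The first decides when the other $K-1$ patterns can be treated as noise. The second shows that a single pattern can then be moved away.

### 2.1 Stage One: Interpolation method

Let $U$ be an independent Haar matrix in $O(K)$, with columns $u_\mu$, and set $Y_a=\tau^{-1}\sum_\mu U_{a\mu}\eta^\mu$. Then
$$Y=\sqrt{\lambda N}\,g+Z,\qquad g=\sum_\mu u_\mu\otimes\hat\xi^\mu\otimes\hat\xi^\mu,\qquad |g|^2=K,\tag{2}$$
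where $Z$ is standard Gaussian and independent of $U$ and the patterns. We have $T=\tau^2\sum_aY_a\otimes Y_a$, and two families of matrices with the same $T$ differ by an element of $O(K)$. Hence the patterns have the same posterior law given $Y$ as given $T$.

Let $\Xi$ be the matrix with rows $\xi^\mu$. By the usual net argument, there is a constant $M$ such that $\|\Xi\|,\|Z\|\le M\sqrt N$ outside an event of exponentially small probability. Thus $\|Y\|=O(\sqrt N)$. The original cost function equals $-|Y(\cdot,\hat\sigma,\hat\sigma)|^2/2\lambda$, so it satisfies Definition 2.

We use standard facts on Gaussian channels [17]. Suppose a bounded vector $\chi$ is observed as $B\chi$ plus standard noise. The relative entropy of the observation with respect to pure noise is a convex function of $R=B^TB$. Its gradient is $\frac12\mathbb E[\langle\chi\rangle\langle\chi\rangle^T]$, where $\langle\cdot\rangle$ is the posterior mean. This gradient increases with $R$ in the positive semidefinite order.

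**Definition 4.** The interpolating pressure $\Phi_N(t,r,s)$ is $1/KN$ times the relative entropy, with respect to pure noise, of the observations
$$\sqrt{tN}\,g+Z,\qquad \sqrt r\,\Xi+Z',\qquad \sqrt{sK}\,U+Z'',$$
with independent standard noises. For a posterior sample $(V,X)$ of $(U,\Xi)$, the overlap matrices are $P=V^TU$ and $Q=X\Xi^T/N$.

The functions $\Phi_N$ are convex and uniformly Lipschitz, with
$$\partial_t\Phi_N=\frac{\mathbb E|\langle g\rangle|^2}{2K}=\frac{\mathbb E\,P\cdot(Q\circ Q)}{2K},\qquad \partial_r\Phi_N=\frac{\mathbb E\operatorname{tr}Q}{2K},\qquad \partial_s\Phi_N=\frac{\mathbb E\operatorname{tr}P}{2N}.\tag{3}$$

**Proposition 1.** *For $t\ge0$,*
$$\lim_N\Phi_N(t,0,0)=\max_{q\in[0,1]}\{\alpha\Omega(tq^2/\alpha)-\Psi(q)\}.$$
*Consequently $K^{-1}\mathbb E|\mathbb E[g|Y]|^2$ tends to zero if $\lambda<\lambda_{\rm col}$, and has positive lower limit if $\lambda>\lambda_{\rm col}$.*

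*Proof.* Let $\Phi$ be a locally uniform subsequential limit. Appendix A proves two facts:

- $\Phi(0,r,s)=\psi(r)+\alpha\Omega(s)$, where $\psi(r)=\frac12\int_0^rF$.
- At every interior point of differentiability, $\nabla\Phi=\frac12(pq^2,q,\alpha p)$ for some $p,q\in[0,1]$.

We conclude by two tangent inequalities, as in [11] and [18, Appendix B]. Note that $\Psi(q)=\sup_{r\ge0}(rq/2-\psi(r))$.

At a point of differentiability $(t,r,s)$, evaluate the tangent plane at $(0,r',s+tq^2/\alpha)$. The terms containing $p$ cancel. Optimising over $r'$ gives
$$\Phi(t,r,s)\le\alpha\Omega(s+tq^2/\alpha)+rq/2-\Psi(q).$$
The upper bound follows by continuity.

Conversely, fix $q\in(0,1)$ and approach $(0,F^{-1}(q),tq^2/\alpha)$ through points of differentiability. A limit of the gradients is a subgradient of the form $\frac12(pq'^2,q',\alpha p)$. Since $\psi$ is differentiable, $q'=q$. The supporting plane at $(t,0,0)$ has value $\alpha\Omega(tq^2/\alpha)-\Psi(q)$, which gives the lower bound.

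The last assertion follows from (3) and convexity in $t$. ∎

### 2.2 Stage Two: Cavity method

We first move the pattern in a simpler model, using a Gaussian auxiliary-variable sampler (cf. [19]). Write $Y(u)=\sum_au_aY_a$.

**Definition 5.** The *one-pattern model* is $Y^\circ=\sqrt{\lambda N}\,u^*\otimes\hat x^0\otimes\hat x^0+Z$, with $x^0$ uniform in $\{\pm1\}^N$ and $u^*\sim\mathcal N(0,I_K/K)$. Fix a large $\kappa$. One step $x\mapsto x'$ of its *sampler* is
$$u=\frac{\sqrt{\lambda N}\,Y^\circ(\cdot,\hat x,\hat x)}{K+\lambda N}+\frac{w}{\sqrt{K+\lambda N}},\tag{4}$$
$$B=\kappa I+\sqrt{\lambda/N}\,\big(Y^\circ(u)+Y^\circ(u)^T\big),\qquad y=Bx+B^{1/2}w',\qquad x_i'=\operatorname{sign}(\tanh y_i-v_i).\tag{5}$$
Here $w,w'$ are fresh standard Gaussian vectors and the $v_i$ are fresh and uniform on $[-1,1]$. If $\|B-\kappa I\|>\kappa/2$, we instead set $y=x'=x$. Starting from $x^0$, this produces $x^0,u^0,x^1,u^1,\dots$

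Formula (4) samples $u^*$ given $x$ and $Y^\circ$. Given $u$ and $Y^\circ$, the law of $x$ is proportional to $e^{x\cdot Bx/2}$. Given also $y$, it is proportional to $e^{x\cdot y}$. So $x$ and $x'$ are conditionally independent copies given $(Y^\circ,u,y)$. The transition operator $\mathsf P$ therefore preserves the posterior of $x^0$, and is self-adjoint and positive semidefinite for it.

In the full model (2), $|g|$ is constant, so the posterior of $(u_1,\xi^1)$ has the form
$$\pi(du,x)\propto e^{\sqrt{\lambda N}\,Y(u,\hat x,\hat x)}\,W(u)\,du,\qquad |u|=1,\tag{6}$$
where $W$ comes from integrating out the other columns and patterns. Given $u$, the law of $x$ is thus the same as before. The *full sampler* draws $u$ from $\pi(du|x)$ and then applies (5) with $Y$ in place of $Y^\circ$. It is self-adjoint and positive semidefinite for the posterior of $\xi^1$. Denote its trajectory by $\zeta^0=\xi^1,\zeta^1,\dots$

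**Lemma 1.** *For $\kappa$ large enough and fixed $k,l$:*

*(a) $|\hat x^{k+1}-\hat x^k|^2\le C/\kappa$ w.h.p., where $C=C(\alpha,\lambda)$;*

*(b) $\hat x^k\cdot\hat x^l$ and $u^k\cdot u^l$ differ from their means by $o(1)$ in probability;*

*(c) if $\lambda<\lambda_{\rm col}$, the two samplers can be coupled so that $|\hat\zeta^k-\hat x^k|\to0$ in probability for every $k$.*

The proof is in Appendix B. Pass to a subsequence along which all the limits
$$c(k)=\lim_N\mathbb E\,\hat x^0\cdot\hat x^k,\qquad d(k)=\lim_N\mathbb E\,u^0\cdot u^k$$
exist.

**Proposition 2.** *The limits $q=\lim_kc(k)$ and $p=\lim_kd(k)$ exist, are nonnegative, and satisfy*
$$q\le F(2\lambda pq),\qquad p\le\frac{\lambda q^2}{\alpha+\lambda q^2}.\tag{7}$$
*In particular $q=0$ if $\lambda<\lambda_{\rm sp}$.*

*Proof.* We treat two cases together: $z=x_N$ (the spin case) and $z=\sqrt K\,u_K$ (the hidden case, $u_K$ being the last coordinate of $u$). The law $\nu$ of $z$ is Rademacher or standard Gaussian, respectively.

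*Step 1: a slowly varying estimator of $z$.* Let $\bar z=\mathbb E[z|x,Y^\circ]$. By exchangeability of coordinates, $e(n)=\lim_N\mathbb E[\bar z\,\mathsf P^n\bar z]$ equals $c(n)$ in the spin case and $d(n+1)$ in the hidden case. Since $0\preceq\mathsf P\preceq I$, it decreases to a limit $e_\infty\ge0$, which is $q$ or $p$.

For $f=\mathsf P^n\bar z$, a function of $(x,Y^\circ)$,
$$\mathbb E[2fz-f^2]\to2e(n)-e(2n),\qquad \mathbb E\big(f(x^1)-f(x^0)\big)^2\to2e(2n)-2e(2n+1).$$
Let $n$ grow slowly with $N$, and truncate $f$ to $[-D,D]$. Truncation increases $\|z-f\|_{L^2}$ by at most $\|(|z|-D)_+\|_{L^2}$. We obtain bounded functions with
$$\liminf_N\mathbb E[2fz-f^2]\ge e_\infty-\epsilon_D,\qquad f(x^k)-f(x^0)\to0\ \text{ in probability for each }k,\tag{8}$$
where $\epsilon_D\to0$ as $D\to\infty$.

*Step 2: the cavity law.* Define $\mathbb P'$ as follows. Replace by pure noise the entries of $Y^\circ$ having a neuron index $N$ (spin case), or the slice $Y^\circ_K$ (hidden case). Run the sampler of the smaller model formed by the remaining variables and entries. Draw $z^0,z^1,\dots$ independently from $\nu$. This process is stationary.

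We claim that, over any fixed number of steps, events of vanishing $\mathbb P$-probability have vanishing $\mathbb P'$-probability. It suffices to bound the likelihood ratio $d\mathbb P/d\mathbb P'$ from below in $\mathbb P'$-probability.

For the variables $(Y^\circ,x,u)$ the ratio is
$$\omega=\exp\big(zh-z^2|\phi|^2/2\big),\qquad h=\phi\cdot Y^\circ,\tag{9}$$
where, in the spin and hidden cases respectively,
$$\phi=\sqrt{\lambda/N}\;u\otimes(x_<\otimes e_N+e_N\otimes x_<),\qquad \phi=\sqrt{\lambda N/K}\;e_K\otimes\hat x\otimes\hat x.$$
Here $e_N,e_K$ are basis vectors and $<$ denotes the first $N-1$ coordinates. In the spin case we have omitted the shift of the entries $Y^\circ_{aNN}$, which has norm $O(N^{-1/2})$ and is negligible in total variation. In both cases $\ln\omega$ is tight. It remains to compare the moves (5), in which all the matrices $B$ have spectrum in $[\kappa/2,3\kappa/2]$ w.h.p.

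In the hidden case, $B$ changes by $\Delta=z\sqrt{\lambda/NK}\,(Y_K^\circ+Y_K^{\circ T})$. Both $|\Delta|$ and $|\Delta x|$ are tight under $\mathbb P'$. So the relative entropy between the two Gaussian laws of $y$ is tight.

In the spin case, the two laws of $y_<$ have the same covariance $B_{<,<}$, and their means differ by $B_{<,N}x_N$, whose norm is tight. Under $\mathbb P$ and given $y_<$, the variable $y_N$ is Gaussian, with variance $\theta\le B_{NN}$ and mean
$$B_{N,<}B_{<,<}^{-1}\,y_<+\theta x_N.$$
This mean is tight under $\mathbb P'$. Indeed, given $u$, the row $B_{N,<}$ has centred Gaussian entries of variance $O(1/N)$, independent of $B_{<,<}^{-1}y_<$. Both values of $x_N'$ therefore have conditional probability bounded below.

This proves the claim for one step. For several steps, the ratio is a product of one-step ratios divided by ratios for the variables $(Y^\circ,x^k)$. By stationarity the former are bounded below in probability. The latter are bounded above in probability by Markov's inequality. The claim follows.

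In particular, the second part of (8) and the convergence of the overlaps to $c$ and $d$ also hold under $\mathbb P'$.

*Step 3: time averaging.* Let $\omega^k,h^k$ be the quantities (9) at time $k$. Under $\mathbb P'$ the removed entries are independent of the trajectory. Hence $(h^k)$ converges in law to a centred stationary Gaussian sequence, independent of $(z^k)$. Its covariance $r(k)$ is $2\lambda d(k)c(k)$ in the spin case and $\lambda c(k)^2/\alpha$ in the hidden case. Put $r=\lim_kr(k)$.

The variables $(1+|z^k|)\omega^k$ are uniformly integrable, since they converge in law to a limit with the same mean. For every $k$,
$$\mathbb E[2fz-f^2]=\mathbb E'\big[(2f(x^k)z^k-f(x^k)^2)\,\omega^k\big]+o(1).$$
By Step 2 we may replace $f(x^k)$ with $f(x^0)$. Averaging over $1\le k\le L$ gives
$$\mathbb E[2fz-f^2]\le\mathbb E'\max_{|t|\le D}\big(2tS_L-t^2C_L\big)+o(1),\qquad S_L=\frac1L\sum_kz^k\omega^k,\quad C_L=\frac1L\sum_k\omega^k.$$
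The maximum is a Lipschitz function of $(S_L,C_L)$, so we may let $N\to\infty$.

In the limit, $h^k=\sqrt r\,G+\tilde h^k$, where $\tilde h$ is an independent stationary Gaussian sequence whose covariance tends to zero. Thus $(\tilde h^k,z^k)$ is ergodic, and as $L\to\infty$,
$$(S_L,C_L)\to(S_\infty,C_\infty)=\int(z,1)\,e^{z\sqrt rG-z^2r/2}\,\nu(dz)\qquad\text{in }L^1.$$
Letting $D\to\infty$ in (8), we obtain
$$e_\infty\le\mathbb E\big[S_\infty^2/C_\infty\big]=\mathbb E\Big[\mathbb E\big[z\,\big|\,\sqrt r\,z+G\big]^2\Big].$$
The right side is $F(r)$ in the spin case and $r/(1+r)$ in the hidden case. This is (7). Substituting the second inequality in the first shows that $q=0$ when $\lambda<\lambda_{\rm sp}$. ∎

### 2.3 Phase diagram

*Proof of Theorem 1(i).* Suppose (1) holds. The pressure $A_{\xi^1}([b,1])$ is bounded w.h.p. So there is an interval $I_0$ of length $\varepsilon/2$ such that, along a subsequence, $\mathbb P(\xi^1\in\mathcal B)\ge\delta>0$, where
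$$\mathcal B=\big\{\xi:\ A_\xi([b,1])\in I_0,\ \ A_\xi([b,1])\ge A_\xi((a,b))+\varepsilon\big\}.$$
This set depends only on $T$ and the auxiliary randomness.

Choose $\kappa$ so large that $C/\kappa<(b-a)^2$ in Lemma 1. By Lemma 1 and Proposition 2, there are a further subsequence and a fixed $L$ such that, w.h.p.,
$$\max_{k<L}|\hat\zeta^{k+1}-\hat\zeta^k|<b-a,\qquad \Big|\frac1{L+1}\sum_{k=0}^L\hat\zeta^k\Big|<a.$$
On this event, take any $\sigma$ with $\hat\sigma\cdot\hat\zeta^0\ge b$. Its overlap with some $\hat\zeta^k$ is below $a$. At the first $k$ for which the overlap is below $b$, it lies in $(a,b)$. Therefore, w.h.p.,
$$\max_{1\le k\le L}A_{\zeta^k}((a,b))\ge A_{\zeta^0}([b,1])-\frac{\ln L}N.\tag{10}$$
For large $N$, (10) is incompatible with $\zeta^0,\dots,\zeta^L$ all lying in $\mathcal B$.

On the other hand, condition on $Y$ and the auxiliary randomness. Let $\pi$ be the posterior of $\xi^1$ and $\mathsf P$ the operator of the full sampler. Positivity and $\mathsf P1=1$ give $(1_{\mathcal B},\mathsf P1_{\mathcal B})_\pi\ge\pi(\mathcal B)^2$. Jensen's inequality for the spectral measure of $1_{\mathcal B}\mathsf P1_{\mathcal B}$ then gives
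$$\big(1_{\mathcal B},(1_{\mathcal B}\mathsf P1_{\mathcal B})^L1_{\mathcal B}\big)_\pi\ge\pi(\mathcal B)^{L+1}.$$
After averaging, the whole trajectory lies in $\mathcal B$ with probability at least $\delta^{L+1}$. This is a contradiction. ∎

*Proof of Theorem 1(ii).* Draw $X$ from the posterior of $\Xi$ given $T$. Let $H_N(\sigma)=-2N$ if $\sigma$ or $-\sigma$ is a row of $X$, and $H_N(\sigma)=0$ otherwise.

Outside an event of exponentially small probability, $\sum_\mu Q_{\mu1}^2\le M^2$. Since $\sum_\mu P_{\mu1}^2=1$,
$$\sum_\mu P_{\mu1}Q_{\mu1}^2\le M\max_\mu|Q_{\mu1}|.$$
By (3), exchangeability and Proposition 1, the mean of the left side stays away from zero. So there is $\delta>0$ with $\mathbb P(\max_\mu|Q_{\mu1}|\ge2\delta)\ge3\delta$ for large $N$.

At most $M^2/\delta^2$ of the numbers $|Q_{\mu1}|$ exceed $\delta$. Split $(\delta,2\delta)$ into $\lceil M^2/\delta^3\rceil$ intervals. One of them, $(a,b)$, contains such a number with probability at most $\delta+o(1)$, and the same interval works for infinitely many $N$. For these $N$, with probability at least $\delta$, we have $A_{\xi^1}([b,1])\ge2$ and $A_{\xi^1}((a,b))\le\ln2$. ∎

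Both thresholds are nondecreasing in $\alpha$; for $\lambda_{\rm col}$ this uses that $\Omega$ is convex with $\Omega(0)=0$. Each therefore crosses the line $\lambda=1/\alpha$ at a single load. We call these loads $\alpha_{\rm sp}$ and $\alpha_{\rm col}$.

**Corollary 1.** *Let $\lambda=1/\alpha$, as in [1]. No cost function retrieves if $\alpha>\max\{\alpha_{\rm sp},\alpha_{\rm col}\}$, and some cost function retrieves if $\alpha<\alpha_{\rm col}$. Moreover, $\alpha_{\rm col}>0.45$ and $\max\{\alpha_{\rm sp},\alpha_{\rm col}\}<0.63$.*

The two numerical bounds are proved in Appendix C.

**Remark 2.** Approximate quadrature of the formulas in Definition 3 gives $\alpha_{\rm col}\approx0.5542$ and $\alpha_{\rm sp}\approx0.5545$. These values are not certified, and no proof uses them.

**Remark 3.** Corollary 1 excludes the value $0.65$ for the original cost function as well. The computation in [1] discards $N^{-1}\sum_{ij}J^1_{ij}\sigma_i\sigma_j$ as a term of order one. That is its size at a fixed $\sigma$, but its maximum over $\sigma$ is of order $\sqrt N$, like the signal.

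## 3 Conclusions

Once the noisy patterns have been summed into Hebbian couplings, no extensive cost function, of any degree or complexity, keeps retrieval states beyond an explicit load. For the MDAM that load is provably below $0.63$, and numerically our upper and lower bounds differ by less than $10^{-3}$.

Theorem 1 is sharp at every $\alpha$ with $\lambda_{\rm col}\le\lambda_{\rm sp}$. Otherwise it leaves open the window $\lambda_{\rm sp}\le\lambda\le\lambda_{\rm col}$. We expect retrieval in the interior of this window, but have not proved it. We make no claim that the cost function in part (ii) can be computed efficiently.

## A Interpolation computations: details

### A.1 Evaluation of the one-body term

At $t=0$ the channels decouple, and the Boolean one contributes $\psi(r)$. We must show that the relative entropy of $\sqrt{sK}\,U+Z''$ is $K^2\Omega(s)+o(K^2)$.

Let $\rho$ be the symmetrised empirical law of the singular values of the observation divided by $\sqrt K$. We use two known results.

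- With the signal present, $\rho\to\rho_s$ [20]. Since second moments are bounded, the Wasserstein distance $W_1(\rho,\rho_s)$ tends to zero in mean.
- For pure noise, $\rho$ satisfies a large deviation principle with speed $K^2$ and rate $\frac12\int x^2d\rho-\Sigma(\rho)-\frac34$ [21, Theorem 3.1]. It also holds in $W_1$, because the sets $\{\int x^2d\rho\le L\}$ are $W_1$-compact and give exponential tightness.

The likelihood ratio is $\Lambda=\int\exp(\sqrt{sK}\,V\cdot y-sK^2/2)\,dV$, where $y$ is the observation. By invariance of Haar measure, $K^{-2}\ln\Lambda$ is a $\sqrt s$-Lipschitz function of $\rho$ in $W_1$.

On the ball $\mathcal N$ of radius $\epsilon$ around $\rho_s$, this function therefore equals its mean under the signal law, up to $O(\epsilon)+o(1)$. The integral of $\Lambda1_{\mathcal N}$ under pure noise tends to one. So that mean is
$$-K^{-2}\ln\mathbb P_{\rm noise}(\mathcal N)+O(\epsilon)+o(1).$$
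Letting $K\to\infty$ and then $\epsilon\to0$ gives the rate at $\rho_s$, which is $\Omega(s)$.

### A.2 Concentration of the overlap matrix

Fix an interior point $(t,r,s)$ where $\Phi$ is differentiable, and put $q=2\partial_r\Phi$. Let $\mathcal S$ be the set of $K\times K$ matrices with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. Then $\ln|\mathcal S|=O(K\ln K)$. We first show that
$$\mathbb E\Delta=o(K),\qquad\text{where }\Delta=\max_{S\in\mathcal S}S\cdot(Q-qI).\tag{11}$$

The likelihood ratio of the observations is the prior average of $e^{\mathcal H(V,X)}$, where
$$\mathcal H=tN\,P\cdot(Q\circ Q)+rN\operatorname{tr}Q+sK\operatorname{tr}P+\chi(V,X)\cdot(Z,Z',Z'')-\tfrac12|\chi|^2.$$
Here $\chi$ is the noiseless observation, and $|\chi|^2$ is a constant of order $N^2$. For small $\delta>0$, let $\Lambda_S$ be the prior integral of $e^{\mathcal H+\delta NS\cdot Q}$ over $\mathcal G=\{\|X\|\le M\sqrt N\}$.

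*Means.* The tilt amounts to adding $\delta S\Xi/\sqrt r$ to the second observation. By nonnegativity of relative entropy, $\mathbb E\ln\Lambda_S$ is at most the relative entropy of the shifted observations with respect to pure noise. Their second channel has matrix
$$R=rI+\delta(S+S^T)+\delta^2S^TS/r,\qquad\|R-rI\|\le3\delta.$$
On the segment from $rI$ to $R$, the matrix $\mathbb EQ$ lies between its values at $(r\pm3\delta)I$. By sign and permutation symmetry, these values are $2\partial_r\Phi_N(t,r\pm3\delta,s)\,I$. Convexity and the differentiability of $\Phi$ now give, for large $N$ and all $S$,
$$\mathbb E\ln\Lambda_S\le KN\Phi_N+\delta Nq\operatorname{tr}S+KN\delta\,\epsilon(\delta),\qquad\lim_{\delta\to0}\epsilon(\delta)=0.$$
Also $\mathbb E\ln\Lambda_0\ge KN\Phi_N-O(1)$. Indeed, the posterior mass of $\mathcal G$ is below $1/2$ with exponentially small probability, and $\sup|\mathcal H|$ has polynomially bounded second moment.

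*Fluctuations.* By invariance we may take $U=I$. The function $\ln\Lambda_S$ is $O(N)$-Lipschitz in the noise. Flipping one entry of $\Xi$ changes it by at most $4tM+2r+2\delta$, because on $\mathcal G$ the columns of $P$ and $Q$ have norms at most $1$ and $M$. By Gaussian concentration and bounded differences, it is sub-Gaussian with variance parameter $O(N^2)$. Hence
$$\mathbb E\max_S(\ln\Lambda_S-\mathbb E\ln\Lambda_S)=o(N^2).$$

Jensen's inequality for the posterior conditioned on $\mathcal G$ gives
$$\delta N\langle\Delta\rangle_{\mathcal G}\le\ln\sum_S\Lambda_Se^{-\delta Nq\operatorname{tr}S}-\ln\Lambda_0.$$
Take expectations, let $N\to\infty$, and then let $\delta\to0$. Since $0\le\Delta\le2K$ and $\mathbb P(\mathcal G^c)\to0$, this proves (11).

Now put $D=Q-qI$. Outside an event of exponentially small probability, $\|D\|\le M'=M^2+1$. The entries with $|D_{\mu\nu}|>\epsilon$ then form a bipartite graph of degree at most $M'^2/\epsilon^2$. By König's theorem, this graph is a union of at most that many matchings. So
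$$\sum D_{\mu\nu}^4\le\epsilon^2M'^2K+8M'^2\epsilon^{-2}\Delta,$$
and $\mathbb E\sum D_{\mu\nu}^4=o(K)$. Since $|P|=\sqrt K$,
$$\big|P\cdot(Q\circ Q)-q^2\operatorname{tr}P\big|\le\Big(K\sum D_{\mu\nu}^4\Big)^{1/2}+2\Delta.$$
By (3), $\nabla\Phi=\frac12(pq^2,q,\alpha p)$ with $p=\lim\mathbb E\operatorname{tr}P/K$.

## B Stability analysis of the sampler

All orders of magnitude below hold in probability.

**Proof of Lemma 1(a).** Since $\|Y^\circ\|=O(\sqrt N)$ and $|u^k|\to1$, the norm $\|B-\kappa I\|$ is bounded w.h.p. by a constant independent of $\kappa$. Hence $|y-\kappa x|^2\le C\kappa N$, and $x_iy_i\ge\kappa/2$ at all but $4CN/\kappa$ sites. Each of the remaining spins flips independently with probability at most $e^{-\kappa}$.

**A perturbation bound.** Replace $Y^\circ$ by $Y^\circ+E+E'$, where $\|E\|=o(\sqrt N)$ and $E'$ is either zero or
$$E'=\sqrt{\lambda N}\sum_{\mu\ge2}u_\mu\otimes\hat\xi^\mu\otimes\hat\xi^\mu.$$
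In the second case, assume that these patterns are independent of the unperturbed trajectory, and that $E'$ and $Y^\circ$ are jointly independent of the sampler's noise. Also change $w,w',v$ at each step by arbitrary vectors of norm $o(\sqrt N)$. We claim that each $u^k$ and $\hat x^k$ changes by $o(1)$.

By independence, $\max_{\mu\ge2}|\hat\xi^\mu\cdot\hat x^k|\to0$. With $\|\Xi\|\le M\sqrt N$, this gives
$$|E'(\cdot,\hat x^k,\hat x^k)|+|E'(u^k)\hat x^k|=o(\sqrt N),\qquad \|E'\|+|E'(u^k)|=O(\sqrt N).$$
Suppose $\hat x^k$ has changed by $o(1)$. By (4), so has $u^k$, and then $Bx^k$ has changed by $o(\sqrt N)$.

The new $B$ is within $o(1)$, in operator norm, of $B_1=B+2\sqrt{\lambda/N}\,E'(u^k)$. We have $|B_1-B|=O(1)$, and $(B,B_1)$ is independent of $w'$. On matrices with spectrum in $[\kappa/2,3\kappa/2]$, the square root is Lipschitz in both norms. So $y$ changes by $o(\sqrt N)$.

For each $\epsilon>0$, w.h.p. at most $2\epsilon N$ sites have $|\tanh y_i-v_i|\le\epsilon$. Thus only $o(N)$ entries of $x^{k+1}$ change. The claim follows by induction.

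**Proof of Lemma 1(b).** By gauge symmetry, take $x^0=(1,\dots,1)$. Write each $v_i$ as a Lipschitz function of a Gaussian, so that the trajectory is a function of one standard Gaussian vector.

If an overlap failed to concentrate, there would be two events, with probabilities bounded below along a subsequence, on which its values are separated by a fixed amount. By Gaussian isoperimetry, the input lies w.h.p. within distance $N^{1/4}$ of the second event. Moving it there contradicts the perturbation bound with $E'=0$. The overlaps are uniformly integrable, so they concentrate at their means.

**Proof of Lemma 1(c).** We first show that, at $x=\xi^1$, the law $\pi(du|x)$ is within $o(1)$ in Wasserstein distance $W_2$ of the Gaussian law (4) formed with $Y$.

Let $\Gamma=\mathbb E[\sum_{\mu\ge2}u_\mu\otimes\hat\xi^\mu\otimes\hat\xi^\mu\,|\,Y,u_1]$, viewed as a linear map from matrices to $u_1^\perp$. It is the posterior mean in the model with $K-1$ patterns obtained by restricting $Y$ to $u_1^\perp$. Proposition 1 gives $\mathbb E|\Gamma|^2=o(K)$.

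Rotating $u_1$ towards a unit vector $e\perp u_1$ moves each other column $u_\mu$ with velocity $-(u_\mu\cdot e)u_1$. Differentiating the factor $W$ in (6) therefore gives
$$\nabla\ln W(u_1)=-\sqrt{\lambda N}\;\Gamma[Y(u_1)].$$
Given $u_1$, the matrix $Y(u_1)$ is independent of $\Gamma$. It satisfies $\mathbb E(A\cdot Y(u_1))^2\le(1+3\lambda)|A|^2$ for every matrix $A$. Hence
$$\mathbb E|\nabla\ln W(u_1)|^2=o(N^2).\tag{12}$$

Put $b=Y(\cdot,\hat\xi^1,\hat\xi^1)$, so that $|b|^2/N\to\alpha+\lambda$. Let $\pi_0\propto e^{\sqrt{\lambda N}\,b\cdot u}\,du$ on the sphere. Both $\pi_0$ and $\pi(\cdot|\xi^1)$ give mass $1-o(1)$ to the hemisphere $\{b\cdot u\ge0\}$. For the latter, this holds because $b\cdot u_1\sim\mathcal N(\sqrt{\lambda N},1)$.

On this convex hemisphere, $\pi_0$ has Bakry–Émery curvature at least $K-2$. The logarithmic Sobolev and Talagrand inequalities [22] then bound $W_2^2$ by $(K-2)^{-2}$ times the relative Fisher information. By (12), $W_2(\pi(\cdot|\xi^1),\pi_0)\to0$.

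Next, $\pi_0$ and the law (4) are both invariant under rotations about $b$. Under both, $|u|\to1$ and $u\cdot b/|b|\to\sqrt{\lambda/(\alpha+\lambda)}$. For $\pi_0$, this follows by maximising $\sqrt{\lambda(\alpha+\lambda)}\,t+\frac\alpha2\ln(1-t^2)$. So these two laws are also $o(1)$ apart.

By stationarity, the same comparison holds at every $\zeta^k$. At each step, draw a fresh $w$ and couple the full sampler's $u$ optimally with (4). The full sampler then obeys (4)–(5) with tensor $Y$ and with $w$ changed by $o(\sqrt N)$.

Finally, take $x^0=\xi^1$ and $u^*=\theta u_1$, where $K\theta^2$ is an independent $\chi^2_K$ variable, and use the same $Z$ in both models. Then $Y=Y^\circ+E+E'$ as above, and the perturbation bound applies. ∎

## C Critical load analysis

**A bound on $\Omega$.** The Cauchy transform $\mathsf G$ of $\rho_s$ satisfies $\mathsf G=\omega/(\omega^2-s)$ with $\omega=x-\mathsf G$ [23]. On the support, put $m(x)=(x-2\operatorname{Re}\mathsf G(x))/\sqrt s$.

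The free de Bruijn identity [24] states that, under free convolution with a semicircle, the derivative of $\Sigma$ in the semicircle's variance is $\frac12\int(2\operatorname{Re}\mathsf G)^2d\rho$. We also have $\int2x\operatorname{Re}\mathsf G\,d\rho_s=1$ and $\int x^2d\rho_s=1+s$. After rescaling, these give
$$p:=2\Omega'(s)=\int m^2\,d\rho_s,\qquad\int xm\,d\rho_s=\sqrt s.$$

Where the density is positive, the cubic equation $x=\omega+\omega/(\omega^2-s)$ has two conjugate roots and a real root in $(-\sqrt s,\sqrt s)$. The roots sum to $x$, so the real one is $-\sqrt s\,m$. Hence $|m|<1$ and
$$\sqrt s\,x+sm=\frac m{1-m^2}.$$
Multiply by $m$, integrate, and apply Jensen's inequality to get $s(1+p)\ge p/(1-p)$. Therefore $p^2\le sp(1-p^2)\le2s/3^{3/2}$, and
$$\Omega(s)\le0.207\,s^{3/2}.\tag{13}$$

**A bound on $F$.** We have $1-F=e^{-r/2}\mathbb E\operatorname{sech}(\sqrt rG)$ and $F'=e^{-r/2}\mathbb E\operatorname{sech}^3(\sqrt rG)$. So $\varrho=F'/(1-F)$ equals $\mathbb E_*\operatorname{sech}^2x$, where $\mathbb E_*$ has density proportional to $e^{-V}$ and $V=x^2/2r+\ln\cosh x$. Integration by parts gives
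$$\mathbb E_*[V'\tanh x]=\varrho,\qquad\mathbb E_*[xV']=1,\qquad\mathbb E_*V'^2=1/r+\varrho.$$
The first two identities yield $\mathbb E_*x^2=r(1-r(2\varrho-1))$. The Cauchy–Schwarz inequality $1\le\mathbb E_*x^2\,\mathbb E_*V'^2$ then becomes $r\varrho(2\varrho-1)\le1-\varrho$.

Write $r=z(1+z)/(1-z)$ with $z\in[0,1)$. The last inequality gives $\varrho\le1/(1+z)$. Integrating in $r$, with $q=F(r)$,
$$-\ln(1-q)\le\frac z{1-z}-\frac12\ln(1-z^2).$$
For $z<2/3$, the right side is at most $-\ln(1-3z/2)$: the difference of the two power series is $z/2-3z^2/8$ plus terms with positive coefficients. Hence $z\ge2q/3$ in all cases, and
$$(F^{-1})'(q)\ge\frac{1+2q/3}{1-q}=1+\frac53(q+q^2+\cdots).$$
Integrating, for $q\in[0,1]$,
$$F^{-1}(q)\ge q+\tfrac56q^2+\tfrac59q^3+\tfrac5{12}q^4\ge2.7\,q^2,\qquad \Psi(q)\ge\tfrac14q^2+\tfrac5{36}q^3+\tfrac5{72}q^4+\tfrac1{24}q^5+\tfrac1{36}q^6\ge\tfrac{19}{36}q^3.\tag{14}$$
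The first bound uses $1/q\ge2-q$. The second uses that the polynomial divided by $q^3$ decreases on $(0,1]$.

**The bounds in Corollary 1.** Suppose $\lambda^3\le6.4\,\alpha$, so that $\gamma=\sqrt{\lambda^3/\alpha}<2.53$. By (13) and (14), for $q>0$,
$$\frac{2\lambda^2q^3}{\alpha+\lambda q^2}\le\gamma q^2<F^{-1}(q),\qquad\alpha\Omega(\lambda q^2/\alpha)\le0.207\,\gamma q^3<\Psi(q).$$
Both thresholds are thus at least $(6.4\,\alpha)^{1/3}$. On the line $\lambda=1/\alpha$ this gives
$$\max\{\alpha_{\rm sp},\alpha_{\rm col}\}\le6.4^{-1/4}<0.63.$$

For the lower bound, the semicircle maximises $\Sigma$ at fixed variance, so $\Omega(s)\ge\frac12(s-\ln(1+s))$. At $\alpha=0.45$ and $q=1$, we get $\alpha\Omega(\alpha^{-2})>0.71>\ln2=\Psi(1)$. Hence $\alpha_{\rm col}>0.45$.
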